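# SHORT PROOFS FOR THE SUPPORT HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reward that certifies progress may exist at every policy state and still be out of reach of a reward mechanism with bounded speed. *The Horizon of Reward Guidance* establishes this in a scalar model and under Euclidean policy gradient, and determines how many labels are needed to extend the certificate. We give self-contained proofs of all three of its theorems at full strength. The main simplification concerns policy gradient, where a comparison of two values of the true return replaces the numerical analysis of a moving boundary. This proof also shows more: every admissible trajectory reaches a policy that is worse than its initialization for one fixed compatible reward. We obtain both label bounds, with their original constants, from one Taylor inequality. The original proof of the scalar theorem already takes three sentences, and we do not materially shorten it.

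## 1 INTRODUCTION

When preference data identify a reward only in part, a policy update is certified if it improves every compatible reward at a prescribed rate. The guidance rewards that produce such updates change with the policy. A mechanism that adapts slowly can therefore lose its certificate while suitable rewards are still available.

Anonymous (2026), cited below as HRG, calls the longest certifiable duration the support horizon. Its main claim is spread over three theorems: an exact horizon in a scalar model, a separation of pointwise and trajectory feasibility under ordinary policy gradient, and matching bounds on the cost of further feedback. The technical work lies in the last two. We keep the numbering of HRG and use none of its results.

This paper contributes the following.

- **The separation under policy gradient (Theorem 2).** HRG solves for a safe interval, differentiates its lower endpoint, bounds that derivative numerically on a three-dimensional box, and compares a contact time with an exit time. We need only observe that one policy coordinate advances by 1 while the other cannot advance by 1/2.
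- **The label bounds (Theorem 3).** One likelihood ratio inequality at a deterministic time gives both directions. It replaces the chain rule for stopped histories, the data processing inequality, and a separately cited concentration bound.
- **The scalar horizon (Theorem 1).** We arrange the argument of HRG so that it also yields the threshold used in Theorem 3. We claim no new idea for this part.

## 2 Related Work

The proof of Theorem 2 in HRG is the only earlier one we know. It follows the logic of control barriers (Ames et al., 2017), showing that every admissible velocity points out of the safe set. Our argument is closer to work on reward hacking. Skalse et al. (2022) study pairs of policies that a proxy and a true reward rank oppositely. Karwowski et al. (2024) explain a falling true return by the deflection of an optimization path at the boundary of the occupancy polytope. Both works consider a fixed proxy. We use the same boundary effect against all slowly varying proxies at once.

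The lower bound in Theorem 3 descends from Wald (1945). HRG follows the change of measure lemma of Kaufmann et al. (2016). The shortest derivation of that lemma we know combines the chain rule with data processing (Garivier et al., 2019), and Degenne & Serré (2026) recover it from a more general inequality for e-variables. Our proof uses the easy direction of the variational formula of Donsker & Varadhan (1975) with a two-valued test function, together with the exponential bound of Hoeffding (1963). These ideas are classical. The saving comes from proving one instance of them that serves both bounds.

## 3 Problem Setting for Certified Guidance

A guidance reward $R_\phi$ drives a policy $p_\theta$. The true reward is known only to lie in a set $\mathcal U$, and each $r\in\mathcal U$ has return $J_r=\mathbb E_{p_\theta}r$. Given a required rate $\gamma>0$, the pair $(\theta,\phi)$ is *certified* if $\dot J_r\ge\gamma$ for every $r\in\mathcal U$. The *pointwise value* is

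$$V(\theta)=\max_\phi\min_{r\in\mathcal U}\dot J_r .$$

A reward trajectory is *admissible* if it has the declared initial value, stays in the allowed amplitude set, and is $\rho$-Lipschitz. The *support horizon* is the supremum of those $T$ for which some admissible trajectory is certified throughout $[0,T]$.

## 4 The Scalar Support Horizon

In the scalar model, the unknown preference is $\delta\in[-\eta_0,\eta_0]$ and its gain is

$$j_\delta(t)=g+\delta[\phi(t)-vt],\qquad \phi(0)=0,\qquad |\dot\phi|\le\rho<v .$$

Let $0<\gamma<g$, and put

$$\Delta=g-\gamma,\qquad \delta_c(T)=\frac{\Delta}{(v-\rho)T}.$$

As in HRG, the amplitude constraint is assumed not to bind first, so the path $\phi=\rho t$ is available. Call $\delta$ *feasible* if some admissible path has $j_\delta\ge\gamma$ on $[0,T]$.

**Theorem 1** (Exact horizon)**.** *A preference $\delta$ is feasible if and only if $\delta\le\delta_c(T)$, and $\phi=\rho t$ serves every feasible preference. The support horizon, attained by this path, and the least speed that certifies a horizon $T$ are*

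$$\boxed{T_0=\frac{\Delta}{\eta_0(v-\rho)}},\qquad \rho_{\min}(T)=\max\Big\{0,\ v-\frac{\Delta}{\eta_0T}\Big\}.$$

*Whenever the amplitude set contains $vt$, the pointwise value is $V_t=g>\gamma$.*

*Proof.* If $\delta>\delta_c(T)$, then $\phi(T)\le\rho T$ gives $j_\delta(T)\le g-\delta(v-\rho)T<\gamma$. If $\delta\le\delta_c(T)$, then $\phi=\rho t$ gives $j_\delta(t)=g-\delta(v-\rho)t\ge\gamma$ on $[0,T]$. The whole class can therefore be certified exactly when $\eta_0(v-\rho)T\le\Delta$. Solving for $T$ and for $\rho\ge0$ gives the two formulas. Finally, $\phi=vt$ gives gain $g$ for every $\delta$, and $\delta=0$ gives gain $g$ for every $\phi$, so $V_t=g$. □

The drift $vt$ is imposed in this model. In the next one, the policy update produces the separation itself.

## 5 Separation under Ordinary Policy Gradient

We use the model of HRG unchanged. The policy on $(q,s)\in\{-1,1\}^2$ is

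$$p_\theta(q,s)=\tfrac14(1+xq)(1+ys),\qquad x=\tanh\theta_q,\quad y=\tanh\theta_s .$$

The guidance reward is $R_\phi=\phi q+(1-\phi)s$ with $\phi\in[0,1]$. The compatible rewards are $r_a=aq+(1-a)s$ with $a\in[-1,2]$, and their returns are $J_a=ax+(1-a)y$.

Euclidean gradient ascent on $\mathbb E R_\phi$ gives $\dot\theta_q=(1-x^2)\phi$ and $\dot\theta_s=(1-y^2)(1-\phi)$. These velocities are bounded, so solutions exist for all time and satisfy $|x|,|y|<1$. In terms of $x$ and $y$,

$$\dot x=\omega_q\phi,\qquad \dot y=\omega_s(1-\phi),\qquad \omega_q=(1-x^2)^2,\quad \omega_s=(1-y^2)^2 .$$

The coefficient $\phi^*=\omega_s/(\omega_q+\omega_s)$ makes $\dot x=\dot y$, so all compatible rewards have the same gain. Hence

$$V\ge\big(\omega_q^{-1}+\omega_s^{-1}\big)^{-1}. \tag{1}$$

**Theorem 2** (Loss of the certificate under policy gradient)**.** *There are $\gamma,\rho>0$ and a certified interior initialization with full support such that the following hold.*

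1. *$V>\gamma$ on an open set containing every state reachable by time 4.*
2. *Every admissible reward trajectory loses certification by time 4. In fact, its return $J_2$ falls strictly below its initial value.*

*Proof.* Take

$$(x_0,y_0,\phi_0)=\big(\tfrac12,-\tfrac12,\tfrac12\big),\qquad \rho=\tfrac1{72},\qquad \gamma=\tfrac1{200}.$$

Initially $\dot x=\dot y=9/32$, so every compatible gain exceeds $\gamma$.

*Part 1.* The quantities $(1-x^2)^{-1}$ and $(1-y^2)^{-1}$ start at $4/3$. Their derivatives are $2x\phi$ and $2y(1-\phi)$, each at most 2, so both stay below 10 on $[0,4]$. On the open set where both are below 10, Equation 1 gives $V>1/200$.

*Part 2.* On $[0,4]$ we have $1-\phi\ge\frac12-\frac4{72}=\frac49$. Thus $\dot y\ge\frac9{16}\cdot\frac49=\frac14$ as long as $|y|\le\frac12$, and $y$ reaches $\frac12$ at some time $t_1\le4$. Since $J_2=2x-y$ and $x<1$,

$$\boxed{J_2(t_1)<2-\tfrac12=J_2(0).}$$

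Therefore $\dot J_2<0<\gamma$ at some time in $(0,t_1)$. □

The speed limit is what causes this failure. Part 1 did not use it, so the unrestricted feedback $\phi^*$, which also starts at $1/2$, stays certified throughout $[0,4]$.

The theorem in HRG asserts the existence of an instance, and we chose ours to make the proof short. Appendix A shows that the numerical instance of HRG can also be settled in a few lines.

## 6 Preference Information beyond the Horizon

Return to the scalar model and fix $T>T_0$, so that $\delta_c=\delta_c(T)<\eta_0$. Let the true preference be $\delta_\star\in[-\eta_0,\delta_c)$, and write $d_T=\delta_c-\delta_\star$. With $\sigma$ the logistic function, new labels follow

$$Y_i\mid\mathcal F_{i-1}\sim\mathrm{Bernoulli}\{\sigma(c_i+q_i\delta)\},\qquad |q_i|\le Q. \tag{2}$$

The query $(c_i,q_i)$ is determined by the history $\mathcal F_{i-1}$. The initial history $\mathcal F_0$ contains the source data and any internal randomness. As in HRG, the source data do not distinguish the values of $\delta$. Appendix B.4 gives the correction when they do.

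A procedure draws $\tau$ labels and may accept when it stops. For $0<\alpha<1/2$, call it *reliable* if it accepts with probability at least $1-\alpha$ under $\delta_\star$, accepts with probability at most $\alpha$ under each infeasible preference, and returns an admissible control on acceptance. Write

$$\mathrm{kl}(1-\alpha,\alpha)=(1-2\alpha)\log\frac{1-\alpha}{\alpha}.$$

**Theorem 3** (Label complexity)**.** *Every reliable procedure satisfies*

$$\boxed{\mathbb E_{\delta_\star}\sum_{i=1}^{\tau}q_i^2\ge\frac{8}{d_T^2}\,\mathrm{kl}(1-\alpha,\alpha)},\qquad \mathbb E_{\delta_\star}\tau\ge\frac{8}{Q^2d_T^2}\,\mathrm{kl}(1-\alpha,\alpha). \tag{3}$$

*Conversely, suppose the pure comparison $(c_i,q_i)=(0,q)$ with $q>0$ is available, and let $\kappa=\min_{|z|\le q\eta_0}\sigma'(z)$. A fixed batch of $N$ labels gives a reliable procedure whenever*

$$N\ge\frac{2\log(1/\alpha)}{(\kappa qd_T)^2}. \tag{4}$$

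*For fixed $q,Q,\kappa$ and $\alpha<1/4$, the label complexity is therefore $\Theta(d_T^{-2}\log(1/\alpha))$.*

Because $\sigma'\le1/4$, the log likelihood ratio between two preferences is bounded below by a quadratic in their difference. Combining this bound with $e^u\ge1+u$ gives Equation 3, and combining it with Markov's inequality gives Equation 4. Appendix B contains the complete proof.

## 7 Discussion and Conclusion

The separation under policy gradient can be proved without following the boundary of the certified set. Certification for $r_2$ requires $x$ to advance at least half as far as $y$. A slowly changing reward keeps $y$ moving until this becomes impossible. The argument also shows that loss of the certificate can come with an actual loss of return.

The gains for the other two theorems are smaller. For the label bounds, we reduce the prerequisites to one elementary lemma and need no integrability condition on $\tau$. For the scalar horizon, the proof consists of integrating the speed bound and exhibiting the path that attains it, and we see no step that could be removed.

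## AI USE STATEMENT

An AI system produced the proofs and the text. The proofs have not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

No claim depends on simulation. All arithmetic can be checked by hand.

## A The Original Numerical Instance

This appendix is not needed for Theorem 2. It recovers the example of HRG, in which

$$\gamma=.06,\qquad \rho=.04,\qquad (x_0,y_0)=(.8,0),\qquad \phi_0=\frac{1.06}{1.2592}+.001=.842804\ldots$$

Initially $\dot J_2=.0612592$ and $\dot J_{-1}>.2$. The gain is affine in $a$, so the initialization is certified.

Since $0\le\dot x,\dot y\le1$, every admissible trajectory satisfies

$$x\in[.8,.81],\qquad y\in[0,.01],\qquad \phi\in[.84,.84321]$$

on $[0,.01]$. It therefore stays in the open set $\{\omega_q>.118,\ \omega_s>.9998\}$, where Equation 1 gives $V>.1>\gamma$.

Moreover, $\dot x>(.118)(.84)>.099$. At $t=.01$ we thus have $x>.80099$ and $\omega_q<.1285$, so

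$$\dot J_2(.01)<2(.1285)(.84321)-(.9998)(.15679)<.05995<\gamma .$$

Every admissible trajectory is uncertified at time $.01$, which is within the bound $.0100061$ given in HRG.

## B Proof of the Label Bounds

We first prove one inequality and then apply it in each direction. After a procedure stops, pad its history with dummy queries $c_i=q_i=0$. Equation 2 then defines a law $\mathbb P_\delta$ on histories of any fixed length, for every real $\delta$.

### B.1 One likelihood ratio inequality

**Lemma 4.** *Fix $\delta,\lambda\in\mathbb R$ and an integer $n\ge0$. Let*

$$M_n=\sum_{i\le n}q_i\big(Y_i-\sigma(c_i+q_i\delta)\big),\qquad S_n=\sum_{i\le n}q_i^2 .$$

*Every $\mathcal F_n$-measurable $W\ge0$ satisfies*

$$\mathbb E_\delta\big[W\exp(\lambda M_n-\lambda^2S_n/8)\big]\le\mathbb E_{\delta+\lambda}W .$$

*Proof.* At logit $z$, a label $Y$ has probability $e^{zY-A(z)}$, where $A(z)=\log(1+e^z)$. Here $A'=\sigma$ and $A''\le1/4$. By Taylor's theorem, shifting the logit by $h$ multiplies this probability by

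$$e^{hY-A(z+h)+A(z)}\ge e^{h(Y-\sigma(z))-h^2/8}.$$

Given $\mathcal F_0$, each string of $n$ labels determines its queries. Multiply the inequalities along the string, with $z=c_i+q_i\delta$ and $h=\lambda q_i$. Weight the result by $W$ times the $\mathbb P_\delta$-probability of the string, sum over the $2^n$ strings, and average over $\mathcal F_0$. □

### B.2 Lower bound

Take $\delta=\delta_\star$ and $d_T<\lambda\le\eta_0-\delta_\star$, so that $\delta_\star+\lambda$ is infeasible by Theorem 1. Let $C_n$ be the event of acceptance within $n$ labels, and put $\beta=(1-\alpha)/\alpha>1$. Set $W=\beta$ on $C_n$ and $W=1/\beta$ elsewhere. Reliability gives

$$\mathbb E_{\delta_\star+\lambda}W\le\alpha\beta+(1-\alpha)/\beta=1 .$$

Each term of $M_n$ is bounded and conditionally centered, so $\mathbb E_{\delta_\star}M_n=0$. Lemma 4 and $e^u\ge1+u$ now give

$$\frac{\lambda^2}{8}\,\mathbb E_{\delta_\star}S_n\ \ge\ \mathbb E_{\delta_\star}\log W=\big(2\mathbb P_{\delta_\star}(C_n)-1\big)\log\beta . \tag{5}$$

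As $n\to\infty$, $S_n$ increases to $\sum_{i\le\tau}q_i^2$, and $\mathbb P_{\delta_\star}(C_n)$ increases to a limit of at least $1-\alpha$. Taking this limit and then letting $\lambda\downarrow d_T$ proves the first bound in Equation 3. The second follows from $q_i^2\le Q^2$.

### B.3 Upper bound and matching order

We use the same test as HRG. Repeat the pure comparison $N$ times, let $\hat p$ be the mean label, and write

$$p_\delta=\sigma(q\delta),\qquad \varepsilon=\sqrt{\frac{\log(1/\alpha)}{2N}} .$$

Accept if $\hat p\le p_{\delta_c}-\varepsilon$, and return $\phi=\rho t$. This control serves every feasible preference by Theorem 1.

Apply Lemma 4 with $W=1$ and $\lambda=\pm4\varepsilon/q$. On the event $\pm(\hat p-p_\delta)\ge\varepsilon$, the exponent is at least $4N\varepsilon^2-2N\varepsilon^2=\log(1/\alpha)$. By Markov's inequality, each of these two events has $\mathbb P_\delta$-probability at most $\alpha$.

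For infeasible $\delta$ we have $p_\delta>p_{\delta_c}$, so acceptance forces $\hat p-p_\delta\le-\varepsilon$. For the true preference, Equation 4 gives $p_{\delta_c}-p_{\delta_\star}\ge\kappa qd_T\ge2\varepsilon$, so rejection forces $\hat p-p_{\delta_\star}\ge\varepsilon$. The test is therefore reliable.

Finally, let $\alpha<1/4$. Then $1-2\alpha>1/2$ and $\beta\ge\alpha^{-1/2}$, so $\mathrm{kl}(1-\alpha,\alpha)\ge\frac14\log(1/\alpha)$. Since $\kappa qd_T\le p_{\delta_c}-p_{\delta_\star}<1$, the right side of Equation 4 exceeds 1, and rounding it up costs at most a factor of 2. The two bounds thus have the same order, which completes the proof of Theorem 3. □

### B.4 Informative source data

Suppose instead that the laws of $\mathcal F_0$ under $\delta_\star$ and $\delta_\star+\lambda$ are $P$ and $P'$, with $K=\mathrm{KL}(P\|P')<\infty$. The proof of Lemma 4 is conditional on $\mathcal F_0$ until its last step. The lemma therefore holds with the extra factor $(dP/dP')^{-1}$ inside the left expectation. The logarithm of this factor has mean $-K$, which adds $K$ to the left side of Equation 5. For each infeasible $\delta_\star+\lambda$, we obtain

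$$K+\frac{\lambda^2}{8}\,\mathbb E_{\delta_\star}\sum_{i=1}^{\tau}q_i^2\ge\mathrm{kl}(1-\alpha,\alpha).$$
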